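\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,algorithm,algorithmic}
\usepackage[noadjust]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\gac}{\tilde{\lambda}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\hr}{{\mathsf H}}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Estimating the Connectivity of Asymmetric Networks to Fixed Additive Accuracy in Near-Linear CONGEST Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized algebraic connectivity (GAC) of a strongly connected weighted digraph is the smallest real part of a nonzero Laplacian eigenvalue. This article determines, up to logarithmic factors, how many communication rounds are needed to estimate it within a small fixed fraction of the largest weighted in-degree. The setting is the CONGEST model with two-way links and polynomially bounded integer weights. A randomized algorithm with one-bit messages solves the problem in $\Ot(n)$ rounds on every such network of $n$ nodes. This is optimal, and deterministic algorithms need $\widetilde\Omega(n^2)$ rounds, even on networks of diameter three. If the GAC is at least inverse polynomial in $n$, the algorithm also attains any fixed relative error in $\Ot(n^{3/2})$ rounds. Its main tool is an $\Ot(n)$-round procedure for the exact absolute value of the determinant of a matrix with short integer entries supported on the network.
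\end{abstract}

\section{Introduction}

The spectrum of the Laplacian matrix sets the speed of consensus and of the estimation protocols built on it, so the nodes of a network have good reason to measure this spectrum themselves. In a symmetric network the relevant number is Fiedler's algebraic connectivity \cite{Fiedler}. In an asymmetric network it is the \emph{generalized algebraic connectivity} (GAC) of \cite{Asadi16}, which equals the asymptotic rate of continuous-time consensus.

The symmetric case is well understood. Decentralized power and orthogonal iterations apply to it \cite{Kempe}. Maus and de Vos \cite{Maus} estimate the second eigenvalue of the normalized Laplacian to fixed additive accuracy in $O(\log^2 n)$ rounds of the CONGEST model \cite{Peleg}, where messages have $O(\log n)$ bits. For asymmetric networks, the methods of \cite{LiQu,Charalambous,Asadi20} exchange real numbers or vectors of real numbers. The generalized power iteration of Asadi, Khosravi, Mosalli, Blouin and Aghdam \cite{GPI} needs only a fixed number of scalars per message. It is proved to converge asymptotically when the dominant eigenvalue is simple and the left null vector is known. Its authors propose the CONGEST round count as the measure of scalability, and in their simulations on random networks this count hardly grows with $n$.

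These works leave open how many rounds the problem requires when bits are counted. Collecting the whole network at one node takes $\Ot(n^2)$ rounds, where $\Ot$ hides logarithmic factors. An exact Krylov computation has the same cost, since it makes $\Theta(n)$ steps on numbers of $\Ot(n)$ bits. To the best of our knowledge, no subquadratic bound valid for all digraphs has been published.

Let $\gac$ denote the GAC and $\Delta$ the largest weighted in-degree. The following results are proved for strongly connected networks with polynomially bounded integer weights, when messages can cross each link in both directions.
\begin{enumerate}[1)]
\item A randomized algorithm with one-bit messages estimates $\gac$ within $\epsilon\Delta$ in $\Ot(n/\epsilon)$ rounds. It needs no assumption on multiplicities, gaps or eigenvectors.
\item For every fixed $\epsilon<1/8$ this is optimal up to logarithmic factors, and deterministic algorithms need $\widetilde\Omega(n^2)$ rounds. Both lower bounds also hold for approximation within any constant factor.
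\item If $\gac\ge n^{-O(1)}$, relative error $\epsilon$ is attained in $\Ot(n\min\{\kappa/\epsilon,\sqrt{n/\epsilon}\})$ rounds. Here $\kappa$ is the largest value of $|\lambda|/\Re(\lambda)$ over the nonzero eigenvalues.
\end{enumerate}
Thus asymmetry raises the worst-case cost from polylogarithmic to linear, and only randomization keeps it from being quadratic.

The algorithm reads the GAC from a few exact values of the characteristic polynomial. It follows Weyl's subdivision scheme. Locating eigenvalues by evaluating determinants is due to Louis and Vempala \cite{LV} for real spectra. Pan \cite{Pan} treats complex spectra, with a worst-case cost that grows with the number of roots in the region searched. The root test used here has polylogarithmic cost. It combines the truncated logarithm of Barvinok \cite{Barvinok} with an argument of Domar \cite{Domar} on subharmonic functions.

The main step is to compute one exact determinant in $\Ot(n)$ rounds. Wiedemann's method \cite{Wiedemann}, used for finite fields on complete networks in \cite{LeGall}, spends $\Theta(n)$ matrix--vector products on each prime modulus, and about $n$ moduli are needed over the integers. Instead, each subnetwork is compressed to a message whose length is proportional to its size times its number of outgoing links. A Gomory--Hu tree then supplies an order of merging in which the available bandwidth is always proportional to that number of links.

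Section~\ref{sec:pre} collects background and Section~\ref{sec:prob} states the problem. The subdivision algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:corr}. Sections~\ref{sec:dist} and \ref{sec:rounds} give its distributed implementation and round complexity. The lower bounds are proved in Section~\ref{sec:low}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Symbols and Notation}
Matrices are bold, $\ii$ is the imaginary unit, and ${}^\tr$ and ${}^\hr$ denote the transpose and conjugate transpose. The vectors $\m1$ and $\m e_v$ are the all-one vector and a coordinate vector. For a vector $d$ indexed by nodes, $d(S)=\sum_{v\in S}d_v$. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-n^{-C}$, for any prescribed constant $C$.

The symbol $\Ot$ hides factors polylogarithmic in $n$ and in the other parameters of the statement, such as $\Delta$ and $1/\epsilon$. In statements about relative error, these parameters include $\Delta/\gac$.

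\subsection{Graph Theory}
Let $\mathcal G$ be a strongly connected digraph on $\V=\{1,\dots,n\}$, $n\ge2$, and let $w_{ij}\ge0$ be the weight of the edge from $j$ to $i$. Its Laplacian acts by $(\m Lx)_i=\sum_{j\ne i}w_{ij}(x_i-x_j)$, and $\Delta=\max_i\sum_{j\neq i}w_{ij}$. Zero is a simple eigenvalue of $\m L$, so the other eigenvalues are the roots of
\begin{equation}
p(s)=\det(s\m I-\m L)/s .
\end{equation}

\begin{definition}
The GAC and the sector ratio of $\mathcal G$ are
\begin{equation}
\gac=\min_{p(\lambda)=0}\Re(\lambda),\qquad \kappa=\max_{p(\lambda)=0}\frac{|\lambda|}{\Re(\lambda)} .
\end{equation}
\end{definition}

By Gershgorin's theorem every root satisfies $|\lambda-\Delta|\le\Delta$. Hence $\gac>0$ and $\kappa\le(2\Delta/\gac)^{1/2}$.

The \emph{communication graph} $G$ is the simple undirected graph underlying $\mathcal G$, and its edges are called \emph{links}. The number of links leaving $S\subset\V$ is $c(S)$, or $c_H(S)$ in a subgraph $H$. The least number of links separating $u$ from $v$ is $\con(u,v)$. Three known results will be used.

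\begin{fact}[\cite{BS,KX}]\label{f:sparse}
For any subgraph $H$ of $G$, the nodes can w.h.p. construct each of the following in $\Ot(1)$ rounds:
(a) a \emph{spanner}, which consists of $\Ot(n)$ links of $H$ and meets every nonempty cut of $H$;
(b) a \emph{sparsifier}, which is a weighted subgraph with $\Ot(n)$ links whose cut function $\hat c$ satisfies $c_H\le\hat c\le2c_H$.
\end{fact}

By pipelining along a spanning tree, a sparsifier can be made known to all nodes in $\Ot(n)$ rounds.

\begin{fact}[\cite{GH}]\label{f:gh}
For a connected weighted graph on $\V$ with cut function $\hat c$, one can compute in polynomial time a tree on $\V$ with edge values $t_e$ and two properties. Deleting $e$ from the tree splits $\V$ into a cut of value $t_e$. The minimum value of a cut separating $u$ from $v$ is the least $t_e$ on the tree path between them.
\end{fact}

\begin{fact}[\cite{HHR,RST}]\label{f:racke}
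For such a graph with polynomially bounded weights, one can compute in polynomial time $O(\log n)$ partitions of $\V$ whose parts other than $\V$ form a family $\mathcal C$ with
\begin{equation}\label{eq:racke}
\max_{\emptyset\ne S\subsetneq\V}\frac{|d(S)|}{\hat c(S)}\le\alpha\max_{C\in\mathcal C}\frac{|d(C)|}{\hat c(C)}
\end{equation}
whenever $d(\V)=0$. Here $\alpha=\Ot(1)$ is a positive integer.
\end{fact}

\section{Problem Statement}\label{sec:prob}

Given $\epsilon\in(0,1)$, every node must output a number $x$ with $|x-\gac|\le\epsilon\Delta$ (the \emph{additive problem}), or with $|x-\gac|\le\epsilon\gac$ (the \emph{relative problem}). There are two obstacles to doing so in fewer than $n^2$ rounds.
\begin{enumerate}[i)]
\item A perturbation of relative size $2^{-\Theta(n)}$ can move an eigenvalue of $\m L$ by $\Theta(\Delta)$, so intermediate results cannot safely be rounded.
\item The polynomial $p$ can take order $n^2$ bits to describe, so it cannot be sent across a narrow cut either.
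\end{enumerate}
The following assumptions are in force throughout.

\begin{assumption}\label{a:1}
The digraph $\mathcal G$ is strongly connected and has integer weights.
\end{assumption}

\begin{assumption}\label{a:2}
Each node knows $n$, its own label, the labels of its neighbors in $G$, and the weights of its incident edges. In each synchronous round, one bit can be sent in each direction of each link.
\end{assumption}

This is the CONGEST model up to a factor $O(\log n)$ in the round count. Two-way communication is the usual convention in that model. It is a stronger requirement than that of \cite{GPI}, where a node listens only to its in-neighbors. All local computations below take polynomial time.

\section{Subdivision Algorithm}\label{sec:alg}

One value of $p$ at a point with few bits has only $\Ot(n)$ bits. Both obstacles are avoided by using a small number of exact values of $|p|$. In this section and the next, these values are supplied by an oracle.

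Let $D$ be the least power of two with $D\ge\Delta$. All roots lie in the square $Q_0=[0,2D]+\ii[-D,D]$. At level $k\ge1$, this square is divided into $4^k$ closed squares of side $h_k=2^{1-k}D$.

\subsection{The Root Test}\label{sec:test}
Consider a square of level $k$ with center $s_0$. With $\ell_0$ a sufficiently large integer constant, set
\begin{equation}
\ell=k+\lceil\log_2(nD)\rceil+\ell_0,\quad d=2\ell,\quad\tau=2^{-4\ell}.
\end{equation}
Let $u(z)=\log|p(s_0+h_kz)|$. Let $\bar u(z)=u(z')$, where $z'$ is the center of the cell of the grid $\tau\mathbb Z+\ii\tau\mathbb Z$ containing $z$. For $|z|\le3$, finding $\bar u(z)$ takes one oracle call at a nonzero dyadic point with $O(\ell)$ bits. The test has three steps.
\begin{enumerate}[1)]
\item Find the real harmonic polynomial $q$ of degree at most $d$ that equals $\bar u$ at $2d+1$ equally spaced points of $|z|=3$.
\item Draw $\ell^4$ independent uniform points from the disc $|z|\le3$.
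\item \emph{Flag} the square if $|\bar u-q|>1/4$ at one of these points, or if any oracle call has returned zero.
\end{enumerate}
The analysis leaves a margin of $1/8$ on each side of the threshold, so the comparison can be made in finite precision.

\subsection{Description of the Algorithm}
Algorithm~\ref{alg:1} refines only those flagged squares that are nearly leftmost.

\begin{algorithm}
\caption{Estimation of the GAC by subdivision.}\label{alg:1}
\begin{algorithmic}[1]
\STATE $\mathcal Q_0\gets\{Q_0\}$.
\FOR{$k=1,2,\dots$}
\STATE Test the four quarters of every square in $\mathcal Q_{k-1}$.
\STATE $x_k\gets$ least real part of the center of a flagged quarter.
\STATE $\mathcal Q_k\gets$ flagged quarters whose centers have real part at most $x_k+7h_k$.
\STATE Return $x_k$ if $6h_k\le\epsilon\Delta$ (additive problem), or if $12h_k\le\epsilon x_k$ (relative problem).
\ENDFOR
\end{algorithmic}
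\end{algorithm}

\section{Correctness Proof of the Subdivision Algorithm}\label{sec:corr}

Two lemmas are needed. The first concerns the root test.

\begin{lemma}\label{l:test}
A square of level $k$ is never flagged if all roots of $p$ are at distance at least $6h_k$ from its center. A square containing a root is flagged with probability at least $1-e^{-\ell^2/300}$.
\end{lemma}

\begin{IEEEproof}
If a harmonic polynomial of degree at most $d$ is bounded by $M$ at the $2d+1$ interpolation points, then so are its $2d+1$ Fourier coefficients on $|z|=3$. It is therefore bounded by $(2d+1)M$ on $|z|\le3$.

Let $\zeta$ range over the roots, in the variable $z$. Suppose first that $|\zeta|\ge6$ for all of them. On $|z|\le3$,
\[
u(z)=u(0)-\Re\sum_\zeta\sum_{j\ge1}\frac{(z/\zeta)^j}{j}.
\]
The truncation $q_0$ at degree $d$ satisfies $|u-q_0|\le n2^{-d}$, and $|\bar u-u|\le n\tau$. So $|\bar u-q_0|\le2^{1-\ell}$. Applying the first paragraph to $q-q_0$ gives $|\bar u-q|\le(2d+2)2^{1-\ell}\le1/8$, and the square is not flagged.

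Suppose now that some root has $|\zeta|\le1$. We may assume that no oracle call in step 1 returns zero. Since $p$ has integer coefficients, the returned values lie between $2^{-O(n\ell)}$ and $2^{O(n\ell)}$. Hence $|q|=O(n\ell^2)$ on $|z|\le3$, and the subharmonic function $v=u-q$ satisfies $v<2^{d-1}$ there. We claim that
\[
E=\{z:|z|\le3,\ |v(z)|>1/2\}
\]
has area at least $d^{-2}$.

Assume otherwise. The function $w=\max\{v-1/2,0\}$ is continuous and subharmonic, and on $|z|\le 3$ it vanishes outside $E$. The set $E$ covers less than half of any disc of radius $1/d$. By the mean value inequality, each such disc inside $|z|\le3$ contains a point where $w$ is at least twice its value at the center. If $w\ge1/2$ somewhere in $|z|\le2$, then $d$ such steps lead to a point of $|z|\le3$ with $w\ge2^{d-1}$, which is impossible. So $v\le1$ on $|z|\le2$.

The function $v-\log|z-\zeta|$ is also subharmonic. The maximum principle gives $v\le1+\log|z-\zeta|$ for $|z-\zeta|\le1$. Then $E$ contains the open disc of radius $e^{-3/2}$ about $\zeta$, whose area exceeds $d^{-2}$. This contradiction proves the claim.

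The points within $16n\tau$ of a root have total area at most $\pi n(16n\tau)^2\le d^{-2}/2$. At every other point of $E$ we have $|\bar u-u|\le1/15$, and thus $|\bar u-q|>3/8$. Each sample is such a point with probability at least $1/(18\pi d^2)\ge1/(300\ell^2)$, and the result follows.
\end{IEEEproof}

The second lemma shows that few eigenvalues lie near the imaginary axis. It builds on the classical link between cycle lengths and the arguments of eigenvalues \cite{KS}.

\begin{lemma}\label{l:count}
For $\gamma>0$ and $K\ge1$, the number of roots of $p$ with $\Re(\lambda)\le\gamma$ and $|\Im(\lambda)|\ge K\gamma$ is $O(n\log n/K)$.
\end{lemma}

\begin{IEEEproof}
Let $\nu=\lceil\log_2n\rceil$. We may assume $K\ge8\nu$, and we put $m=\lfloor K/4\rfloor$. Let $(\pi_i)$ be a positive left null vector of $\m L$, and use the inner product $\langle x,y\rangle=\sum_i\pi_ix_i\bar y_i$. The numbers $\pi_iw_{ij}$ form a circulation, which is a positive combination of at most $n^2$ simple cycles. So $\langle\m Lx,x\rangle$ is a positive combination of the cyclic sums
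\[
F=\sum_{j=1}^{r}\bar x_{i_j}(x_{i_j}-x_{i_{j+1}}),\qquad i_{r+1}=i_1 .
\]
By the discrete Fourier transform, $F$ is a nonnegative combination of the numbers $1-\omega$ with $\omega^r=1$. Hence $|\Im F|\le r\,\Re F$.

The cycles contain at most $n^3$ runs of $m$ distinct consecutive vertices. A random choice shows that some set $Z$ of $O(n\log n/m)$ vertices meets all of them. If $x$ vanishes on $Z$, each cycle longer than $m$ splits into arcs of length at most $m$ with zero end values. Each arc contributes a cyclic sum of its own. Therefore
\begin{equation}\label{eq:sector}
|\Im\langle\m Lx,x\rangle|\le m\,\Re\langle\m Lx,x\rangle\quad\text{if }x|_Z=0 .
\end{equation}

Let $N$ be the number of roots with $\Re(\lambda)\le\gamma$ and $\Im(\lambda)\ge K\gamma$. In a suitable orthonormal basis of their invariant subspace, $\m L$ acts as $\boldsymbol\Lambda+\m T$, with $\boldsymbol\Lambda$ diagonal and $\m T$ strictly upper triangular. The Hermitian part $\m U$ of this matrix is positive semidefinite, so its trace norm is at most $N\gamma$.

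The matrix $\m T/2$ is the strictly upper triangular part of $\m U$. By repeated halving, it is a sum of at most $\nu$ matrices, each made of blocks of $\m U$ in disjoint rows and disjoint columns. Each of these has trace norm at most $N\gamma$. So $\m Y=(\m T-\m T^\hr)/(2\ii)$ has trace norm at most $2\nu N\gamma$.

The positive semidefinite matrix $\m P=m\m U+(\m Y^2)^{1/2}$ thus has trace at most $KN\gamma/2$. Its eigenvectors with eigenvalues below $K\gamma$ span a space of dimension at least $N/2$. For a unit vector $x$ in that space,
\[
\Im\langle\m Lx,x\rangle-m\,\Re\langle\m Lx,x\rangle\ge K\gamma-\langle\m Px,x\rangle>0 .
\]
By \eqref{eq:sector}, no such $x$ vanishes on $Z$. Hence $N\le2|Z|$. Complex conjugation accounts for the remaining roots.
\end{IEEEproof}

\begin{theorem}\label{t:oracle}
Under Assumption~\ref{a:1}, Algorithm~\ref{alg:1} w.h.p. solves the additive problem with $\Ot(1/\epsilon)$ oracle calls, and the relative problem with $\Ot(\min\{\kappa/\epsilon,\sqrt{n/\epsilon}\})$ calls. All calls are at nonzero dyadic points with $\Ot(1)$ bits.
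\end{theorem}

\begin{IEEEproof}
Every flagged center is within $6h_k$ of a root, so $|\mathcal Q_k|=O(n)$. By Lemma~\ref{l:test} and a union bound over all levels, w.h.p. every tested square that contains a root is flagged. Assume that this happens.

Fix a root with real part $\gac$, and suppose that it lies in a square of $\mathcal Q_{k-1}$. A quarter containing it is flagged, and the center of that quarter has real part at most $\gac+h_k/2$. Therefore
\begin{equation}\label{eq:xk}
\gac-6h_k\le x_k\le\gac+h_k/2,
\end{equation}
and the quarter belongs to $\mathcal Q_k$. By induction, \eqref{eq:xk} holds at every level.

In the additive problem the output is thus correct, and the last level has $2^k=O(1/\epsilon)$. The squares of $\mathcal Q_k$ lie in at most eight columns, so $|\mathcal Q_k|\le8\cdot2^k$. Each test makes $O(\ell^4)$ calls, which gives the first bound.

In the relative problem, the stopping rule and \eqref{eq:xk} give $\gac\ge x_k/2$, and so $|x_k-\gac|\le6h_k\le\epsilon\gac$. The rule is met as soon as $18h_k\le\epsilon\gac$. Hence there are $\Ot(1)$ levels, and at each of them $\gamma=\gac+14h_k$ satisfies $\gamma/h_k=O(1/\epsilon)$. Every center in $\mathcal Q_k$ is within $6h_k$ of a root with real part at most $\gamma$. Since there are at most eight columns, for every $K\ge1$,
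\[
|\mathcal Q_k|=O(K/\epsilon+N_K),
\]
where $N_K$ counts the roots with $\Re(\lambda)\le\gamma$ and $|\Im(\lambda)|>K\gamma$. For $K=\kappa$ we have $N_K=0$. If $n\epsilon\ge1$, Lemma~\ref{l:count} with $K=\sqrt{n\epsilon}$ gives $|\mathcal Q_k|=\Ot(\sqrt{n/\epsilon})$. If $n\epsilon<1$, the same bound follows from $|\mathcal Q_k|=O(n)$.
\end{IEEEproof}

\section{Distributed Implementation}\label{sec:dist}

It remains to implement the oracle. In this section $G$ is any connected communication graph, and $\m M$ is an $n\times n$ integer matrix \emph{supported on $G$}: for $i\ne j$, the entry $M_{ij}$ is zero unless $\{i,j\}$ is a link. Node $i$ knows row $i$, and $|M_{ij}|\le2^b$ for a known integer $b\ge\log_2n$. The determinant will be computed by merging sets of nodes. The three subsections specify what a set sends, where it sends it, and how the message travels.

\subsection{Summary of a Subnetwork}
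For nonempty $S\subseteq\V$, let $\partial S$ consist of both endpoints of all links leaving $S$, and let $S^\circ=S\setminus\partial S$. The rows of $\m M$ indexed by $S$ vanish outside the columns $S^\circ\cup\partial S$. Call the resulting submatrix $\m M_S$. The columns indexed by $S^\circ$ vanish outside the rows $S$.

Call $S$ \emph{singular} if the rows of $\m M_S$ are dependent or its columns $S^\circ$ are dependent. Then $\det\m M=0$, and every superset of $S$ is singular. Otherwise there is a unimodular integer matrix $\m U$ with
\begin{equation}\label{eq:block}
\m U\m M_S=\begin{bmatrix}\m A&*\\ \m 0&\m R\end{bmatrix}.
\end{equation}
Here $\m A$ is nonsingular and occupies the columns $S^\circ$, while $\m R$ has $r=|S\cap\partial S|$ independent rows. An empty matrix $\m A$ has determinant one.

\begin{definition}
A \emph{summary} of a nonsingular set $S$ consists of $S$, the list of links leaving $S$, the integer $g=|\det\m A|$, and the matrix $\m R$, for some $\m U$ as in \eqref{eq:block}. The summary of a singular set is a special symbol.
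\end{definition}

Each node knows a summary of itself, and a summary of $\V$ gives $|\det\m M|$. The matrix $\m R$ plays the role of a Schur complement. Written entry by entry, a Schur complement can take order $b|S|c(S)^2$ bits. The next lemma saves one factor $c(S)$. Such a saving is suggested by Siegel's lemma \cite{BV}, and the proof gives an explicit encoding.

\begin{lemma}\label{l:summary}
A summary of a disjoint union can be computed from summaries of its parts. From any summary of $S\ne\V$ one can compute a summary encoded in $O(b|S|c(S))$ bits.
\end{lemma}

\begin{IEEEproof}
Let $S$ be the union of disjoint nonsingular sets $S_j$. Apply the row operations \eqref{eq:block} within each part. The columns $S_j^\circ$ are then zero outside the block $\m A_j$. The remaining rows form the matrix $\m R'$ obtained by stacking the $\m R_j$, padded with zeros. The lists of links determine $S^\circ$ and $\partial S$. The set $S$ is singular exactly when the rows of $\m R'$, or its columns $S^\circ\setminus\bigcup_jS_j^\circ$, are dependent. Otherwise, unimodular elimination of those columns from $\m R'$ produces a block $\m A'$ and the matrix $\m R$, and $g=|\det\m A'|\prod_jg_j$.

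For the encoding, let $\m R_J$ be the submatrix of $\m R$ on a set $J$ of $r$ columns. Up to sign, $g\det\m R_J$ is a maximal minor of $\m M_S$. Hadamard's inequality gives
\begin{equation}\label{eq:had}
g\,|\det\m R_J|\le4^{b|S|}.
\end{equation}
Choose $J$ so that $\m R_J$ is invertible and all entries of $\m X=\m R_J^{-1}\m R$ lie in $[-2,2]$. To find it, note that by Cramer's rule a larger entry indicates a column exchange that doubles $|\det\m R_J|$ or more. By \eqref{eq:had}, there are at most $2b|S|$ such exchanges.

Next bring $\m T=\m R_J$ to Hermite normal form by unimodular row operations on $\m R$, which do not change $\m X$. Now $\m T$ is upper triangular, with positive diagonal entries $t_1,\dots,t_r$ and $0\le T_{ij}<t_j$ for $i<j$. The message consists of $S$, its outgoing links, $J$, $g$, $\m T$, and the integers $\lfloor t_iX_{ij}\rfloor$.

Since $\m R=\m T\m X$ is an integer matrix,
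\[
t_iX_{ij}+\sum_{k>i}T_{ik}X_{kj}\in\mathbb Z .
\]
So the rows of $\m X$ below row $i$ determine the fractional part of $t_iX_{ij}$. The receiver recovers $\m X$ exactly, from the last row upward, and then $\m R$.

Each row of $\m T$ and each column of $(\lfloor t_iX_{ij}\rfloor)$ takes $O(\sum_i(1+\log t_i))$ bits. This is $O(b|S|)$ by \eqref{eq:had}. There are $r+|\partial S|\le4c(S)$ such rows and columns, and the other items fit within the same bound.
\end{IEEEproof}

\subsection{Order of Merging}
A \emph{schedule} starts from the partition of $\V$ into single nodes, each the \emph{leader} of its part. In each phase some parts are absorbed by other parts, which keep their leaders and are not themselves absorbed in that phase. The schedule ends with the single part $\V$.

\begin{lemma}\label{l:schedule}
From a sparsifier of $G$ one can compute a schedule of $O(\log^2n)$ phases with the following property. Whenever a part $S$ with leader $u$ is absorbed by a part with leader $v$, the schedule specifies an integer $k\in\{1,2,4,\dots\}$ with
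\begin{equation}\label{eq:sched}
c(S)/8\le k\le\con(u,v).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take the tree of Fact~\ref{f:gh} for the sparsifier. Its values satisfy $1\le t_e\le2n$, and $\con(u,v)$ is at least half the least value on the path from $u$ to $v$. Moreover, $c(S)$ is at most the sum of the values of the tree edges leaving $S$, because every link leaving $S$ crosses the cut of one of those edges.

Root the tree, and join each non-leaf to a child with a largest subtree. This divides the tree into \emph{heavy paths}, and any route to the root meets at most $1+\log_2n$ of them. Process the heavy paths in decreasing order of the number of heavy paths above them, treating those with equal numbers simultaneously. When a path is reached, each of its vertices leads the part formed by itself and the subtrees hanging off the path at that vertex.

The path is merged in phases $j=\lfloor\log_2(2n)\rfloor,\dots,0$. Before phase $j$, the parts correspond to the maximal segments whose internal edges have values at least $2^{j+1}$, and each is led by its top vertex. In phase $j$, within each maximal segment whose internal edges have values at least $2^j$, the top part absorbs the others.

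An absorbed part $S$ does not contain the top of the path. So at most two tree edges leave $S$, and both lie on the path and have values below $2^{j+1}$. Thus $c(S)<2^{j+2}$, while $\con(u,v)\ge2^{j-1}$. The choice $k=\lceil2^{j-1}\rceil$ satisfies \eqref{eq:sched}.

Finally, if the top of the path is joined to a parent by an edge $e$, the parent's part absorbs the whole subtree in one more phase. Only $e$ leaves the subtree, so the same choice works with $j=\lfloor\log_2t_e\rfloor$.
\end{IEEEproof}

\subsection{Routing}
No node knows $G$, so the paths promised by \eqref{eq:sched} must still be found. The next proof uses sparse certificates made of spanners \cite{Parter}, flows obtained from a small family of cuts \cite{Sherman,Ghaffari}, and random delays \cite{LMR}. Its point is that $n$ flow problems fit together into $\Ot(n)$ rounds.

\begin{lemma}\label{l:route}
Let at most $n$ tuples $(u_i,v_i,k_i,a_i)$ be known to all nodes, where $k_i\in\{1,2,4,\dots\}$, $k_i\le\con(u_i,v_i)$, and $a_i$ is a positive integer. Suppose that $u_i$ holds a message of at most $a_ik_i$ bits for $v_i$. Then w.h.p. all messages can be delivered in $\Ot(n+A)$ rounds, where $A=\sum_ia_i$.
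\end{lemma}

\begin{IEEEproof}
The $O(\log n)$ possible values of $k_i$ are handled one after another, so assume that $k_i=k$ for all $i$.

\emph{Step 1: a sparse subgraph.} Repeat $k$ times: construct a spanner of the links not yet selected, and add it to $H$. This takes $\Ot(n)$ rounds. The graph $H$ has $\Ot(kn)$ links, and $c_H(S)\ge\min\{k,c(S)\}$ for all $S$.

For a flow $f$ on $H$, let $\dv f$ be the vector of net outflows. For $d(\V)=0$, put $\opt(d)=\max_S|d(S)|/c_H(S)$. By the max-flow min-cut theorem, this is the least value of $\|f\|_\infty$ subject to $\dv f=d$.

Apply Fact~\ref{f:racke} to a sparsifier of $H$, and broadcast the partitions. After doubling $\alpha$, \eqref{eq:racke} holds with $c_H$ in place of $\hat c$. Replace each $C\in\mathcal C$ by its connected components in $H$. This preserves \eqref{eq:racke}, as $d(C)$ and $c_H(C)$ are both sums over the components. Each $C$ now builds a spanning tree of itself and computes $c_H(C)$, in $\Ot(n)$ rounds.

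\emph{Step 2: flows.} Suppose that $\opt(d)\le\theta$. We construct a flow $\bar f$ with $\|\bar f\|_\infty\le\theta$ and $\opt(d-\dv\bar f)\le\theta/2$. For $C\in\mathcal C$, $\sigma=\pm1$ and $\|f\|_\infty\le\theta$, let
\[
g_{C,\sigma}(f)=\frac{\sigma\,(d-\dv f)(C)}{2\theta\,c_H(C)}\in[-1,1].
\]
Start with weights $y_{C,\sigma}=1$, and let $\eta=1/(8\alpha)$. In one iteration, each node $v$ computes
\[
\varphi_v=\sum_{C\ni v}\frac{y_{C,1}-y_{C,-1}}{c_H(C)} .
\]
The flow $f$ sends $\theta$ along every link from the larger to the smaller value of $\varphi$, and nothing in case of a tie. Each $y_{C,\sigma}$ is then multiplied by $1+\eta g_{C,\sigma}(f)$.

This $f$ minimizes $\sum y_{C,\sigma}g_{C,\sigma}(f)$ subject to $\|f\|_\infty\le\theta$. The minimum is at most zero because $\opt(d)\le\theta$. So the total weight never increases, and each weight stays at most $2|\mathcal C|$. Let $\bar f$ be the average of the flows of $T=\lceil\eta^{-2}\log(2|\mathcal C|)\rceil$ iterations. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
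\[
T\eta\,g_{C,\sigma}(\bar f)-T\eta^2\le\log(2|\mathcal C|).
\]
Hence $g_{C,\sigma}(\bar f)\le1/(4\alpha)$, and \eqref{eq:racke} gives $\opt(d-\dv\bar f)\le\theta/2$.

For message $i$, begin with $d=\m e_{u_i}-\m e_{v_i}$ and $\theta=1/k$. Apply this construction $\lceil2\log_2n\rceil$ times, each time to the remaining demand with $\theta$ halved. The final demand has $|d(S)|\le1/k$ for all $S$, and it is routed along a spanning tree of $H$. The sum of these flows is an exact unit flow $f_i$ from $u_i$ to $v_i$ with $\|f_i\|_\infty\le3/k$.

There are $\Ot(1)$ iterations in all, and every number involved is a rational with $\Ot(1)$ bits. An iteration needs one exchange between neighbors and one sum over each $C$. The sets of one partition are disjoint and connected. So an iteration can be performed for all messages together in $\Ot(n)$ rounds, by pipelining on their spanning trees.

\emph{Step 3: packets.} Label each bit of each message, and send $\rho=\Theta(\log(n+A))$ independent copies of it. A copy starts in a uniformly random slot in $\{1,\dots,A\}$ and makes one hop per slot. At a node other than $v_i$, it leaves along a link chosen with probability proportional to the outgoing flow $f_i$.

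By flow conservation and induction on the number of hops, the expected number of visits to such a node is at most its total outflow. So a copy crosses any given link at most $3/k$ times in expectation. Its expected number of hops is at most $Z=3|E(H)|/k=\Ot(n)$. With probability at least $1/2$ it arrives within $2Z$ hops, so w.h.p. every bit arrives within $A+2Z$ slots.

A given copy uses a given link in a given slot with probability at most $3/(kA)$. There are at most $\rho kA$ copies, and they move independently. By Chernoff's bound, w.h.p. every link carries $O(\rho)$ copies in every slot. A slot therefore takes $\Ot(1)$ rounds.
\end{IEEEproof}

\section{Round Complexity of the Distributed Algorithm}\label{sec:rounds}

\begin{theorem}\label{t:det}
Let $\m M$ be an integer matrix supported on a connected communication graph with $n$ nodes and two-way one-bit links. Suppose that node $i$ knows row $i$, and that all entries are at most $2^b$ in absolute value, for a known $b\ge1$. Then w.h.p. all nodes can compute $|\det\m M|$ exactly in $\Ot(nb)$ rounds.
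\end{theorem}

\begin{IEEEproof}
We may assume $b\ge\log_2n$. All nodes learn a sparsifier and compute the same schedule by Lemma~\ref{l:schedule}. Each leader maintains a summary of its part. When $S$ is absorbed, its leader sends the encoding of Lemma~\ref{l:summary} to the absorbing leader. By \eqref{eq:sched}, this message has at most $ak$ bits with $a=O(b|S|)$.

The parts absorbed in one phase are disjoint, so these numbers $a$ sum to $O(bn)$. By Lemma~\ref{l:route}, the phase takes $\Ot(nb)$ rounds. After $O(\log^2n)$ phases, one leader has a summary of $\V$ and broadcasts $|\det\m M|$.
\end{IEEEproof}

The main result now follows.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:1} and \ref{a:2}, a randomized distributed algorithm w.h.p. solves
\begin{enumerate}[i)]
\item the additive problem in $\Ot(n/\epsilon)$ rounds, and
\item the relative problem in $\Ot(n\min\{\kappa/\epsilon,\sqrt{n/\epsilon}\})$ rounds.
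\end{enumerate}
The hidden factors are polylogarithmic in $n$, $\Delta$ and $1/\epsilon$, and in ii) also in $\Delta/\gac$. Neither $\kappa$ nor a bound on $\gac$ has to be known.
\end{theorem}

\begin{IEEEproof}
Node 1 obtains $\Delta$ along a spanning tree and runs Algorithm~\ref{alg:1}. For an oracle call at $s=(x+\ii y)/2^b\ne0$, with integers $x$ and $y$, it broadcasts $s$. The nodes form
\[
\m M=\begin{bmatrix}x\m I-2^b\m L&-y\m I\\ y\m I&x\m I-2^b\m L\end{bmatrix},
\]
for which $\det\m M=4^{bn}|s|^2|p(s)|^2$. The entries of $\m M$ have $\Ot(1)$ bits. The matrix is supported on two copies of $G$ in which corresponding nodes are linked, and $G$ simulates a round on that graph in two rounds.

By Theorem~\ref{t:det}, a call takes $\Ot(n)$ rounds. Taking the majority of $O(\ell)$ runs makes all calls correct w.h.p. Theorem~\ref{t:oracle} completes the proof.
\end{IEEEproof}

\begin{remark}
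If all flagged squares are kept, the additive algorithm locates the whole nonzero spectrum within Hausdorff distance $\epsilon\Delta$ in $\Ot(n/\epsilon^2)$ rounds. By the matrix-tree theorem, Theorem~\ref{t:det} also counts the spanning trees of a network exactly in $\Ot(n)$ rounds: replace the first row of its Laplacian by $\m e_1^\tr$.
\end{remark}

\section{Lower Bounds}\label{sec:low}

The lower bounds use two-party simulation across a small cut. Censor-Hillel, Khoury and Paz \cite{CKP} obtained quadratic CONGEST bounds for other problems by this method. The networks below amplify an exponentially small signal until it determines the GAC.

\subsection{The Networks}
Fix an integer $a\ge13$, let $\rho=1-1/a$, and let $N$ be large. Call a polynomial \emph{admissible} if it has the form
\[
A(z)=\sum_{i,j=0}^{N-1}\sigma_{ij}2^{-i}z^j,\qquad\sigma_{ij}\in\{-1,0,1\}.
\]
Every polynomial of degree below $N$ with coefficients in $2^{1-N}\mathbb Z\cap(-2,2)$ is admissible. Alice holds admissible polynomials $A_1,A_2,A_3$, Bob holds admissible $B_1,B_2,B_3$, and $\Phi=A_1B_1+A_2B_2+A_3B_3$.

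\begin{lemma}\label{l:gadget}
These inputs define a network satisfying Assumption~\ref{a:1}, with $n=36N+6$, $\Delta=12aN$, $\gac\ge\Delta/a$, and $G$ of diameter at most three. Its Laplacian eigenvalues other than $0$ and $\Delta$ are the numbers $\Delta(1-\rho/z)$ with
\begin{equation}\label{eq:loop}
z^{2N+6}\,\Phi(z)=12(a-1)N^2 .
\end{equation}
Alice and Bob can simulate a round on this network by exchanging at most $80$ bits.
\end{lemma}

\begin{IEEEproof}
We define a stochastic matrix $\m Q$ and a signed matrix $\m F$ by listing transitions $u\to v$ with their pairs $(Q_{uv},F_{uv})$. Each of the six polynomials gets a module with states $p_0,\dots,p_{N-1}$ and $q_0,\dots,q_{2N-1}$, and transitions
\[
\begin{array}{lll}
p_i\to p_{i+1}:&(\tfrac12,\tfrac12),&i<N-1,\\[2pt]
p_{N-1}\to q_0:&(\tfrac12,0),&\\[2pt]
p_i\to q_{N+j-i}:&(\tfrac1{2N},\tfrac{\sigma_{ij}}{2N}),&0\le i,j<N,\\[2pt]
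q_i\to q_{i-1}:&(1,1),&i\ge1 .
\end{array}
\]
Weight a path by the product of its entries in $z\m F$. In the module of $A$, the paths from $p_0$ to $q_0$ have total weight $z^{N+1}A(z)/(2N)$.

Add two states $s$ and $t$. For $m=1,2,3$, join $s$ to $p_0$ of $A_m$ with the pair $(\frac13,\frac13)$. Join $q_0$ of $A_m$ to $p_0$ of $B_m$, and $q_0$ of $B_m$ to $t$, with $(1,1)$. Join $t$ to itself with $(1,0)$. Set
\[
\m P_+=\rho\m Q+\tfrac1a\m1\m e_s^\tr,\qquad\m P_-=\rho\m F+\tfrac1a\m e_t\m e_s^\tr .
\]

In a suitable order, $\m Q$ is triangular with diagonal $(0,\dots,0,1)$. Modulo $\m1$, the matrix $\m P_+$ acts as $\rho\m Q$, so its eigenvalues are $1,0,\dots,0$. The matrix $\m F$ is nilpotent, so
\begin{align*}
\det(\m I-z\m P_-/\rho)&=1-\tfrac{z}{a-1}\,\m e_s^\tr(\m I-z\m F)^{-1}\m e_t\\
&=1-\frac{z^{2N+6}\Phi(z)}{12(a-1)N^2}.
\end{align*}
The absolute row sums of $\m P_-$ are at most $\rho$, and hence so are the moduli of its eigenvalues.

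To obtain a small cut, add a state $s'$. In $\m P_+$, give it the same row as $s$, and in the rows of Bob's modules move the entry $1/a$ from column $s$ to column $s'$. The new matrix maps into the subspace $x_s=x_{s'}$ and acts there as the old one, so it only gains a zero eigenvalue. In $\m P_-$, give $s'$ a zero row and column.

Since $|\m P_-|\le\m P_+$ entrywise, the two-fold lift (cf.\ \cite{BL})
\[
\m P=\frac12\begin{bmatrix}\m P_++\m P_-&\m P_+-\m P_-\\ \m P_+-\m P_-&\m P_++\m P_-\end{bmatrix}
\]
is stochastic. Its spectrum is the union of those of $\m P_+$ and $\m P_-$. So $\m L=12aN(\m I-\m P)$ is an integer Laplacian with the stated size, degree and eigenvalues.

The matrix $\m P_+$ is irreducible, and the two copies of $s$ are joined in both directions. The network is therefore strongly connected. Every node of Bob's modules is linked to both copies of $s'$, these are linked to both copies of $s$, and every other node is linked to a copy of $s$. So the diameter is at most three.

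Bob simulates the copies of his modules and of $s'$, and Alice simulates the rest. Ten transitions of $\m P_+$ cross between the two sides. They give at most $40$ links, whose weights do not depend on the inputs.
\end{IEEEproof}

Applying the intermediate value theorem to \eqref{eq:loop} gives the following criterion:
\begin{equation}\label{eq:crit}
\max_{0\le z\le1+2/a}z^{2N+6}\Phi(z)\ge12aN^2\ \Longrightarrow\ \gac\le\frac{3\Delta}{a}.
\end{equation}

\subsection{The Bounds}

\begin{theorem}\label{t:low}
Fix $\delta\in(0,1/4)$. Under Assumptions~\ref{a:1} and \ref{a:2}, consider an algorithm by which every node distinguishes $\gac\ge\Delta/4$ from $\gac\le\delta\Delta$. On networks with at most $n$ nodes, it needs
\begin{enumerate}[i)]
\item $\Omega(n^2)$ rounds if it is deterministic, and
\item $\Omega(n)$ rounds if it is randomized with error at most $1/3$.
\end{enumerate}
This holds even if $G$ has diameter at most three, $\Delta=O(n)$, $\gac=\Theta(\Delta)$, and hence $\kappa=O(1)$.
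\end{theorem}

\begin{IEEEproof}
Take $a=\lceil3/\delta\rceil$. By Lemma~\ref{l:gadget}, a $T$-round algorithm yields a two-party protocol with $80T+1$ bits, the last of which is the answer.

i) Let $K=\lfloor N\log(1+1/a)/\log(8a)\rfloor$. There are $2^{K^2}$ polynomials of degree below $K$ with coefficients in $2^{-K}\mathbb Z\cap[0,1)$. Given two of them, $A$ and $B$, let Alice use $(A,1,0)$ and Bob use $(1,-B,0)$. Then $\Phi=A-B$. If $A=B$, then \eqref{eq:loop} has no solution and $\gac=\Delta$.

If $A\ne B$, the leading coefficient of $\Phi$ has modulus at least $2^{-K}$. By Chebyshev's bound for monic polynomials, $|\Phi(z)|\ge(8a)^{-K}$ at some $z\in[1+1/a,1+2/a]$. There $z^{2N+6}|\Phi(z)|\ge(1+1/a)^N\ge12aN^2$ for large $N$. By \eqref{eq:crit}, one of the ordered pairs $(A,B)$ and $(B,A)$ gives $\gac\le\delta\Delta$.

If $(A,A)$ and $(B,B)$ had the same transcript, both mixed pairs would share it, and one answer would be wrong. So there are at least $2^{K^2}$ transcripts, and $T=\Omega(n^2)$.

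ii) The argument is in the spirit of the discrepancy bound for low-dimensional inner products of Hatami, Hosseini and Lovett \cite{HHL}. Let $\eta=(1+1/a)^{-N}$ and $\xi\in\{0,\eta\}$. Draw $x,u,v$ independently and uniformly from $[0,1)$, and set $y=xu+v-\xi$. Alice receives $(x,y)$ and Bob receives $(u,v)$. They round these numbers toward zero to multiples of $2^{1-N}$, and use the constant polynomials $(x,1,-y)$ and $(u,v,1)$. Then $|\Phi-\xi|\le2^{3-N}$.

If $\xi=\eta$, then \eqref{eq:crit} at $z=1+1/a$ gives $\gac\le\delta\Delta$ for large $N$. If $\xi=0$, every solution of \eqref{eq:loop} has $|z|\ge\sqrt2$, so $\gac\ge\Delta/4$. We can thus fix the random bits of the protocol so that its acceptance probabilities in the two cases differ by at least $1/3$.

The inputs with a given transcript form a rectangle. Write its indicator as $f(x,y)g(u,v)$, with $f$ supported in $[0,1]\times[-1,2]$ and $g$ in $[0,1]^2$. Let $\hat f$ and $\hat g$ be the Fourier transforms in the second variable. By Parseval's identity, the probability of the rectangle is
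\begin{align*}
P_\xi&=\iiint f(x,xu+v-\xi)\,g(u,v)\,dv\,dx\,du\\
&=\int e^{-2\pi\ii\omega\xi}J(\omega)\,d\omega,
\end{align*}
where
\[
J(\omega)=\iint e^{2\pi\ii\omega xu}\,\hat f(x,\omega)\,\overline{\hat g(u,\omega)}\,dx\,du .
\]
Plancherel's theorem in $x$ gives
\[
|J(\omega)|\le|\omega|^{-1/2}\,\|\hat f(\cdot,\omega)\|_2\,\|\hat g(\cdot,\omega)\|_2 .
\]
Also $|1-e^{-2\pi\ii\omega\eta}|\le\min\{2,2\pi|\omega|\eta\}\le(4\pi|\omega|\eta)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
|P_0-P_\eta|\le\sqrt{4\pi\eta}\,\|f\|_2\|g\|_2\le\sqrt{12\pi\eta}.
\]
Summing over transcripts gives $1/3\le2^{80T+1}\sqrt{12\pi\eta}$, so $T=\Omega(n)$.
\end{IEEEproof}

\begin{corollary}
Fix $\epsilon<1/8$. Under Assumptions~\ref{a:1} and \ref{a:2}, with polynomially bounded weights, the additive problem has worst-case round complexity $\widetilde\Theta(n)$ for randomized algorithms and $\widetilde\Theta(n^2)$ for deterministic ones.
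\end{corollary}

\begin{IEEEproof}
The lower bounds follow from Theorem~\ref{t:low} with $\delta<1/4-2\epsilon$. The upper bounds follow from Theorem~\ref{t:main} and from collecting all weights at one node.
\end{IEEEproof}

\begin{remark}
Since $\delta$ is arbitrary, Theorem~\ref{t:low} covers approximation within any constant factor. It remains true for one-way links, and messages of $B$ bits divide the bounds by at most $B$. In particular, the nearly constant round counts observed on random networks in \cite{GPI} cannot hold in the worst case for any algorithm with bounded messages.
\end{remark}

\section{Conclusions}\label{sec:conc}

With two-way links and polynomially bounded integer weights, estimating the GAC within a small fixed fraction of the largest weighted in-degree takes $\widetilde\Theta(n)$ rounds with randomization and $\widetilde\Theta(n^2)$ rounds without it. The upper bound rests on exact determinants, computed in near-linear time on any topology. The logarithmic factors have not been optimized, and they are large.

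Two questions remain. For fixed relative error and $\gac\ge n^{-O(1)}$, the bounds match when $\kappa$ is bounded, but in general they leave a gap between $n$ and $n^{3/2}$. It is also open whether near-linear time is possible when messages can only follow the directions of the edges.

\end{document}
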